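# String stability under random disturbances: a sharp threshold and an exact criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a discrete-time chain of $N+1$ double integrators, controlled from exact relative measurements, with information travelling at bounded speed in both directions. Farnam and Sarlette showed that worst-case disturbances defeat every homogeneous controller in this setting, and suggested that random disturbances might behave differently. We settle this question for two disturbance models.

In the first, bounded adversarial disturbances act at independent random space-time sites of density $p$. For every $p<1/2$, a memoryless controller without communication keeps all moments of the error between *any* two vehicles bounded, uniformly in time and in $N$. It uses the vehicle index, $N$ and a common clock, and its sensing range depends only on $p$. For $p\ge1/2$, every controller admits spacing errors of order $N$.

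In the second, the forces are i.i.d., centered and of finite variance. We optimize over all controllers, with unrestricted memory and message size. Up to constants, the optimal mean-square spacing error is the sum of the first $N$ risks of Pitman's location estimator. Mean-square string stability is thus achievable exactly when these risks are summable. When the Fisher information is finite, the optimum grows as $\log N$, and we find the exact constant.

## I. Introduction

A chain of vehicles is string stable when local feedback keeps its spacing errors within bounds that do not depend on its length. For double integrators that sense only relative states, the known results are mostly negative:

- Broad classes of linear time-invariant controllers amplify some disturbances without bound as the chain grows [2], [3].
- Under white-noise forcing, static linear spatially invariant feedback with bounded effort gives a spacing variance that grows at least linearly in $N$ [4]. Adding one controller state does not improve the scaling of global coherence [5]. Stochastic string stability has also been studied for linear platoons with noisy channels [6].
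- Farnam and Sarlette [1] ruled out worst-case string stability for all homogeneous discrete-time controllers, even nonlinear, time-varying and communicating ones.

The counterexample in [1] is a force profile coordinated over the whole chain for a time of order $N$. Its authors close by proposing to put a probability distribution on the disturbances. They also point to an analogy with error-correcting codes, which work because uncorrectable errors become unlikely. Does randomness remove the obstruction? If so, for which distributions? Can a chain with no absolute reference really correct errors as a code does?

This paper answers these questions. For controllers with exact relative measurements and bounded information speed, we prove the following.

> **A threshold at density one half (Theorem 6).** Suppose that each vehicle is exposed at each step with probability $p$, independently, to a bounded disturbance chosen by an adversary. If $p<1/2$, a memoryless, piecewise linear, time-periodic, heterogeneous controller makes the chain rigid: the error between any two vehicles has a stretched-exponential tail, uniformly in $N$ and in time. Its range depends on $p$ but not on $N$. If $p\ge1/2$, no controller avoids spacing errors of order $N$. Linear controllers fail for every $p>0$.

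> **An exact criterion for i.i.d. forces (Theorem 9).** Let the forces be centered, with finite variance. Let $R_n$ be the least mean-square error of a shift-equivariant location estimator based on $n$ samples of the force. When memory and message size are unrestricted, the optimal mean-square spacing error is of order $R_1+\dots+R_N$. Mean-square string stability is therefore impossible for Gaussian forces and possible for uniformly distributed ones.

The controller of Theorem 6 builds on the theory of reliable computation. Replication and voting go back to von Neumann [7]. The hierarchy of self-simulations on a line is due to Tsirelson [8], and Gács [9] obtained a homogeneous automaton. Our passage between levels follows the extended-rectangle method [10]. The closest work is [11], which applies that method to Tsirelson's automaton and runs it from differences of neighboring bits. Majority automata at fault rates near $1/2$ appear in [12]. Clusters and medians are used for fault-tolerant clock synchronization in [13], [14].

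A vehicle chain raises difficulties that storing a bit does not. Its states are unbounded, and every velocity error keeps generating position errors. Moreover, on an infinite horizon every level of the hierarchy eventually fails. We must therefore restore agreement from arbitrary states, and bound the size of failures as well as their probability.

Theorem 9 combines the reconstruction of disturbances familiar from partially nested teams [15], Hájek's projection [16], and Pitman's estimator [17]. Its sharp constant uses a theorem of Port and Stone [18], stated below.

Section II gives the setting. Section III proves the threshold result, and Section IV treats i.i.d. forces. Section V discusses what remains open.

## II. Problem definition

### A. Model setting

We use the model of [1] with unit time step. Vehicle $k\in\{0,\dots,N\}$ has state $z_k=(x_k,v_k)^\top$, its deviation in position and velocity from the nominal motion, and

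$$z_k(t+1)=Az_k(t)+u_k(t)+d_k(t),\qquad A=\begin{pmatrix}1&1\\0&1\end{pmatrix}. \tag{1}$$

As in [1], both components of $u_k$ can be commanded, by shaping the force within a sampling interval. A disturbance force $w$ held over one interval gives $d=Bw$, with $B=(\tfrac12,1)^\top$.

The spacing errors are $e_k=x_{k-1}-x_k$. We write $|\cdot|$ for the maximum norm. Unless stated otherwise, $z_k(0)=0$ for all $k$.

A *controller of range $m$* chooses $u_k(t)$ as a Borel function of

$$\{\,z_j(s)-z_k(s)\;:\;0\le s\le t,\ |j-k|\le m(t-s+1)\,\}. \tag{2}$$

The function may depend on $k$, $t$ and $N$. The controller is *memoryless* if it uses only the current measurements $z_j(t)-z_k(t)$, $|j-k|\le m$. A memoryless controller exchanges no messages.

**Assumptions contained in this model:**

- Measurements are relative and exact.
- Information moves by at most $m$ vehicles per step in either direction, with $m$ independent of $N$.
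- Inputs are not saturated.

The set (2) is what a vehicle knows if all vehicles forward everything they know at every step. The class thus includes the controllers of [1].

### B. Control objective

**Definition 1:** Let $\Omega$ contain each site $(k,t)$ independently with probability $p$. A random disturbance is *$p$-sparse with amplitude $\delta>0$* if $|d_k(t)|\le\delta$ everywhere and $d_k(t)=0$ outside $\Omega$. A family of controllers of a common range, one for each $N$, is *string stable at density $p$* if, for each $\delta$, $\mathbb E\,e_k(t)^2$ is bounded uniformly over $N,k,t$ and all such disturbances.

The disturbance values may depend on the controller and on all of $\Omega$, including its future.

**Definition 2:** Let $d_k(t)=Bw_k(t)$, where the $w_k(t)$ are i.i.d. with law $\mu$, mean zero and variance $\sigma^2\in(0,\infty)$. Put

$$J_N=\inf\ \limsup_{t\to\infty}\ \frac1N\sum_{k=1}^N\mathbb E\,e_k(t)^2,$$

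where the infimum is over controllers of range $m$. *Mean-square string stability is achievable* if $\sup_NJ_N<\infty$.

A Borel function $F:\mathbb R^n\to\mathbb R$ is *equivariant* if $F(w+\theta\mathbf 1)=F(w)+\theta$ for all $w$ and $\theta$. Equivalently, $F$ is one coordinate plus a function of the differences.

## III. Main threshold result

### A. A disturbance that cannot be countered at density one half

We first describe which responses a controller can produce. At time $t$, we say that the force vector $w(t-1-r)$ has *age* $r$.

**Lemma 1:** *Let $d_k(t)=Bw_k(t)$, for arbitrary real $w_k(t)$.*

*(a) Under every controller of range $m$,*
$$x_k(t)=\sum_{r=0}^{t-1}(r+\tfrac12)\,w_k(t-1-r)+H_{k,t},$$
*where $H_{k,t}$ is a Borel function of the differences $w_j(t-1-r)-w_k(t-1-r)$ with $0\le r<t$ and $|j-k|\le mr$.*

*(b) Let $F_{k,r}$ be equivariant functions of $(w_j)_{|j-k|\le mr}$, with $F_{k,0}(w)=w_k$. Then some controller of range $m$ gives*
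$$x_k(t)=\sum_{r=0}^{t-1}(r+\tfrac12)\,F_{k,r}\big(w(t-1-r)\big).$$
*This controller is linear if the $F_{k,r}$ are.*

*Proof:* Note that $A^rB=(r+\frac12,1)^\top$.

(a) We prove the analogous statement for $z_k(t)$ by induction on $t$. By the induction hypothesis, a measurement $z_j(s')-z_k(s')$ in (2) is a function of the differences $w_i(s)-w_k(s)$ with $s<s'$ and
$$|i-k|\le m(t-s'+1)+m(s'-1-s)=m(t-s).$$
Hence $u_k(t)$ is a function of such differences. Since $w(s)$ has age $t-s$ at time $t+1$, equation (1) completes the step.

(b) At time $t$, vehicle $k$ can compute $w_j(s)-w_k(s)$ from (1) whenever $s<t$ and $|j-k|\le m(t-s)$. Indeed, (2) contains $z_j-z_k$ at times $s$ and $s+1$, and it determines all arguments of $u_j(s)$ and $u_k(s)$. Since $F_{k,r}-F_{k,r-1}$ depends only on differences, the input
$$u_k(t)=\sum_{r=1}^tA^rB\,(F_{k,r}-F_{k,r-1})\big(w(t-r)\big)$$
is admissible. By induction it gives $z_k(t)=\sum_{r<t}A^rB\,F_{k,r}(w(t-1-r))$. ∎

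At density one half, pushing a random half of the vehicles forward looks the same as pushing the other half backward. This gives the following bound.

**Lemma 2:** *Let $p\ge1/2$ and $t\ge N$. For every controller of range $m$, some $p$-sparse disturbance of amplitude $\delta$ gives*
$$\mathbb P\Big(\max_k|e_k(t)|\ge\frac{\delta N}{8m^2}\Big)\ge\frac12.$$

*Proof:* Keep each site of $\Omega$ with probability $1/(2p)$, independently, and let $\xi$ be the indicator of the kept sites. Its entries are i.i.d. fair bits.

We apply forces only at ages $r<T$, where $T=\lceil N/(2m)\rceil$. The first candidate is $\delta\xi$ on the front half $k<N/2$ and $-\delta\xi$ on the rear half. The second is its negative. Both are $p$-sparse. As $-\xi$ and $\xi-1$ have the same law, the candidates have the laws of
$$\delta\xi-\delta\mathbf 1_{\rm rear}\qquad\text{and}\qquad\delta\xi-\delta\mathbf 1_{\rm front}. \tag{3}$$

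Since $m(T-1)<N/2$, the position $x_0(t)$ depends only on forces in the front half, and $x_N(t)$ only on forces in the rear half. Let $X$ be the value of $x_0(t)-x_N(t)$ under the force $\delta\xi$. By Lemma 1(a), its values under (3) are $X+\delta T^2/2$ and $X-\delta T^2/2$.

For every $\xi$, one of these has modulus at least $\delta T^2/2\ge\delta N^2/(8m^2)$. One of the two candidates therefore achieves this with probability at least $1/2$. Finally, $x_0-x_N=\sum_ke_k$. ∎

### B. A self-correcting program

We now leave the vehicles aside and consider a finite row of *cells* holding values $y_i(t)\in\mathbb R^2$.

A *program* $\Pi$ assigns to each site $(i,t)$ one of four instructions: *left*, *stay*, *right* or *vote*. Their results are respectively
$$y_{i-1}(t),\qquad y_i(t),\qquad y_{i+1}(t),\qquad M_t\big(y_{i-1}(t),y_i(t),y_{i+1}(t)\big).$$
A missing neighbor is replaced by the cell itself. Here $M_t$ is any *majority operation*, meaning a map that returns $c$ whenever two of its arguments equal $c$. It may depend on $t$, but not on $i$.

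A *fault* is a site $(i,t)$ at which $y_i(t+1)$ differs from the result of the instruction. We call $y$ a *run of $\Pi$ with faults in $E$* if every fault with $t\ge2$ belongs to $E$. Nothing is assumed about the initial values. A random set $E$ is *$\varepsilon$-thin* if $\mathbb P(U\subset E)\le\varepsilon^{|U|}$ for every finite set $U$.

We construct a program $\Pi^+$, the *refinement* of $\Pi$. Let $q=3^4$ and $Q=q^2$. Cell $I$ of $\Pi$ is replaced by a *block* of $Q$ consecutive cells. A block consists of $q$ *groups*, each with $q$ consecutive *entries*. The first entry of a group is its *head*. A block is *uniform* if all its cells hold the same value.

We use two elementary operations:

- In a *swap*, two adjacent cells execute *right* and *left*. Swaps generate every permutation. During a sequence of swaps each cell receives exactly one value per step, so a fault alters just one of the values being moved.
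- In a *broadcast*, entries $2,\dots,q$ of every group execute *left* one after another. This copies each head through its group.

Cells with no specified instruction execute *stay*. Step $\tau$ of $\Pi$ is replaced by an exchange stage followed by twelve rounds.

**Exchange stage.**

1. Broadcast.
2. For every pair of blocks $I,I+1$ and every $g$, exchange entry 3 of group $g$ in block $I$ with entry 1 of group $g$ in block $I+1$. To do so, move the two values to the common boundary by swaps inside their blocks, swap them across it, and undo the other swaps. Treat the pairs with even $I$ in parallel, then those with odd $I$. No other value leaves its block.
3. Entry 2 of each group of block $I$ executes $\Pi(I,\tau)$, simultaneously in all groups and blocks. Then each head executes *right*.

**Round**, performed inside each block.

1. Broadcast.
2. By swaps, move entry $a$ of group $g$ to entry $g$ of group $a$, for all $a,g$.
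3. In each group, evaluate the ternary majority tree of depth 4 on the $q$ entries. For each layer, swap the surviving values into consecutive triples and let the middle cells vote. Move the final result to the head. All groups execute the same instructions at the same times.

This takes a fixed number $S\ge2$ of steps, independent of $\Pi$ and of the number of cells. *Period* $\tau$ consists of the steps $S\tau,\dots,S\tau+S-1$.

**Lemma 3:** *Consider one round in one block, containing $f$ faults.*

*(i) If $f=0$, all heads agree at the end, whatever the initial values.*

*(ii) If all but $a$ heads initially hold $c$, and $a+f<16$, then at most $f$ heads differ from $c$ at the end.*

*Proof:* Without faults, all groups hold the same list after part 2. They then apply the same operations to it, which gives (i).

For (ii), call an index $g$ spoiled in any of three cases: head $g$ initially differs from $c$; a fault hits group $g$ in part 1; or a fault in part 2 hits a value coming from group $g$. At most $a+f$ indices are spoiled. After part 2, entry $g$ of every group equals $c$ for each unspoiled $g$.

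A majority tree of depth 4 returns $c$ unless at least $2^4$ leaves differ from $c$. So every group with no fault in part 3 ends with head $c$. ∎

Given a run $y$ of $\Pi^+$, define the *decoded value* $\hat y_I(\tau)$ as the value held by more than half of the heads of block $I$ at time $S\tau$. If there is none, take the value of the first head. In either case, it is the value of some cell of the block.

The *box* of $(I,\tau)$ consists of the sites of blocks $I-1,I,I+1$ during periods $\tau-1$ and $\tau$. Here and below, blocks beyond the ends are omitted. A box has at most $K=6QS$ sites. Let $\hat E$ be the set of $(I,\tau)$ with $\tau\ge2$ whose box contains at least 12 sites of $E$.

For $\Pi$ at step $\tau$, we use the majority operation $M_t$ of the time $t$ at which the exchange stage executes $\Pi(\cdot,\tau)$.

**Lemma 4:** *Let $y$ be a run of $\Pi^+$ with faults in $E$.*

*(a) $\hat y$ is a run of $\Pi$ with faults in $\hat E$.*

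*(b) A block with no fault during a period is uniform at the end of that period.*

*(c) Suppose that blocks $I-1,I,I+1$ are uniform at the start of period $\tau$ and have no fault during it. Then block $I$ ends uniform, with the value prescribed by $\Pi(I,\tau)$. If all three started with value $c$, every cell of block $I$ holds $c$ throughout the period.*

*(d) If $E$ is $\varepsilon$-thin and $K\varepsilon\le1$, then $\hat E$ is $(K\varepsilon)^2$-thin.*

*Proof:* (a) Let $\tau\ge2$ and $(I,\tau)\notin\hat E$. All times in the box are at least $S\ge2$, so the box contains at most 11 faults.

Each of its blocks $I'$ therefore has a fault-free round in period $\tau-1$. After that round all its heads hold some value $c_{I'}$. By Lemma 3(ii), after each later round the number of heads differing from $c_{I'}$ is at most the number of faults in that round. The hypothesis $a+f<16$ holds each time, because $a$ and $f$ are bounded by fault counts in different rounds. As $11<q/2$, we get $\hat y_{I'}(\tau)=c_{I'}$.

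Let $c$ be the result of $\Pi(I,\tau)$ on these values. After the exchange stage, head $g$ of block $I$ holds $c$ unless one of the three heads of index $g$ was wrong, or a fault hit a value derived from them. The values that matter stay inside the box, and each fault concerns only one index $g$. The number of wrong heads is thus at most the number of faults in the box so far. Applying Lemma 3(ii) to the twelve rounds gives $\hat y_I(\tau+1)=c$.

(b) The heads agree after the eleventh round. The next broadcast fills the block with their value, and the remaining operations preserve it.

(c) After the exchange stage all heads of block $I$ hold the prescribed value. Lemma 3(ii) and (b) then give the first claim. The only values entering block $I$ are copies of the initial heads of its two neighbors, which gives the second.

(d) Any finite set $U$ has at least $|U|/6$ elements in one class of $(I\bmod3,\ \tau\bmod2)$. Their boxes are disjoint. A union bound over the choices of 12 sites in each box gives
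$$\mathbb P(U\subset\hat E)\le(K\varepsilon)^{12|U|/6}.\qquad∎$$

Now refine a program $\ell$ times. Each original cell becomes a *superblock* of $Q^\ell$ cells, and each original step becomes an *epoch* of $S^\ell$ steps.

**Lemma 5:** *Execute an $\ell$-fold refinement without any fault, starting at the beginning of an epoch.*

*(i) From any initial values, every superblock is uniform after two epochs.*

*(ii) Suppose that all superblocks are initially uniform, and that those within distance 2 of superblock $I$ hold $c$. Then every cell of superblock $I$ holds $c$ after $t$ steps, for $0\le t<S^\ell$.*

*Proof:* Shifting time by whole epochs gives another $\ell$-fold refinement, so we may start at time 0.

(i) By Lemma 4(a), the run decoded $j$ times has no fault at times $\ge2$. For $j<\ell$, Lemma 4(b) shows that its blocks are uniform at its time $2S^{\ell-j}$. Combining these statements over $j$ gives (i).

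(ii) We show by induction on $\ell$ that $c$ is held by all cells within distance 2 of any cell $i$ of superblock $I$. For $\ell=0$ this is the hypothesis.

For $\ell\ge1$, Lemma 4(c) shows that the blocks are uniform at all multiples of $S$. It also shows that their values execute the $(\ell-1)$-fold refinement without faults. By induction, the five blocks centered at $\lfloor i/Q\rfloor$ hold $c$ at time $S\lfloor t/S\rfloor$. By Lemma 4(c), the middle three hold $c$ at time $t$. ∎

### C. Consequences for string stability

Fix $p<1/2$. Put $\varepsilon_0=1/(2K^2)$, and choose an integer $b\ge1$ with $(4p(1-p))^{b/2}\le\varepsilon_0$.

If $N+1<bQ$, put all vehicles in one cell and let $L=0$. Otherwise choose $L$ with $bQ^L\le N+1<bQ^{L+1}$. Split the chain into $Q^L$ cells of consecutive vehicles, each of size between $b$ and $bQ$.

Let $\Pi_L$ be the $L$-fold refinement of the one-cell program that always executes *stay*. It has period $S^L\le(N+1)^\gamma$, where $\gamma=\log S/\log Q$.

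Let $Z_i(t)$ be the coordinatewise median of the states in cell $i$, taking the lower median for even sizes. Let $Z_i^*(t)$ be the result of instruction $\Pi_L(i,t)$ on $Z(t)$, where *vote* means the coordinatewise median of three. Each vehicle $k$ of cell $i$ applies

$$u_k(t)=A\big(Z_i^*(t)-z_k(t)\big). \tag{4}$$

Medians commute with translations, so (4) uses only current relative states within range $m=2bQ$. It is piecewise linear and 2-Lipschitz in these measurements, and it does not depend on $\delta$.

**Theorem 6:** *String stability at density $p$ is achievable with some finite range if and only if $p<1/2$.*

*More precisely, there are absolute constants $C,\kappa>0$ with the following property. For $p<1/2$, any $N$ and any $p$-sparse disturbance of amplitude $\delta$, the memoryless controller (4) gives*

$$\mathbb P\big(|z_j(t)-z_k(t)|>\delta h\big)\le C\exp(-h^\kappa)\qquad\text{for all }j,k,t\text{ and }h\ge0. \tag{5}$$

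*From an arbitrary initial state, (5) holds for all $t\ge2(N+1)^\gamma$.*

*Proof:* Lemma 2 covers $p\ge1/2$, and (5) bounds all moments. It remains to prove (5). Under (4),
$$z_k(t+1)=AZ_i^*(t)+d_k(t).$$
If $L=0$, this gives $|z_j(t)-z_k(t)|\le2\delta$ for $t\ge1$. So assume $L\ge1$.

It suffices to treat arbitrary initial states and $t\ge2S^L$. Indeed, the controller is periodic and preserves the zero state. An experiment started from rest can therefore be preceded by $2S^L$ undisturbed steps.

*Step 1: the cells run the program.* We have

$$Z_i(t+1)=AZ_i^*(t)+D_i(t),\qquad|D_i(t)|\le\delta, \tag{6}$$

where $D_i$ is the median of the disturbances in cell $i$. Also $|z_k(t)-Z_i(t)|\le2\delta$ for $t\ge1$ and $k$ in cell $i$.

Let $E_0$ be the set of $(i,t)$ for which at least half of the vehicles $k$ of cell $i$ have $(k,t)\in\Omega$. Outside $E_0$ we have $D_i(t)=0$. For a cell of size $n\ge b$, the probability of belonging to $E_0$ is at most $2^n(p(1-p))^{n/2}\le\varepsilon_0$. These events are independent, so $E_0$ is $\varepsilon_0$-thin.

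Put $y_i^0(t)=A^{-t}Z_i(t)$. This is a run of $\Pi_L$ with faults in $E_0$, for the majority operations
$$M_t(y,y',y'')=A^{-t}\operatorname{med}(A^ty,A^ty',A^ty'').$$
For $\ell<L$, let $y^{\ell+1}$ be the decoding of $y^\ell$, and let $E_{\ell+1}=\hat E_\ell$. By Lemma 4, $y^\ell$ is a run of $\Pi_{L-\ell}$ with faults in $E_\ell$, and $E_\ell$ is $\varepsilon_\ell$-thin with
$$\varepsilon_\ell=K^{-2}\,2^{-2^\ell}.$$

*Step 2: the high levels agree on one value.* Fix a cell $i$ and a time $t\ge2S^L$. Put $i_\ell=\lfloor i/Q^\ell\rfloor$ and $t_\ell=\lfloor t/S^\ell\rfloor$. Let $c=y^L_0(t_L)$ be the value of the single top cell. It does not depend on $i$.

Call a level $\ell<L$ *dirty* if $E_\ell$ meets the five blocks centered at $i_{\ell+1}$ during period $t_{\ell+1}-1$ or $t_{\ell+1}$. This region has at most $10QS\le K^2$ sites, all at times $\ge2$.

Let $\lambda$ be one more than the highest dirty level, or $0$ if no level is dirty. For every $\ell\ge0$,

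$$\mathbb P(\lambda>\ell)\le\sum_{j\ge\ell}2^{-2^j}\le2\cdot2^{-2^\ell}. \tag{7}$$

We claim that for $\lambda\le\ell\le L$,

$$y^\ell_{i'}(t_\ell)=c\qquad\text{whenever }|i'-i_\ell|\le2. \tag{8}$$

This is true for $\ell=L$. Suppose that it holds for $\ell+1$ and that level $\ell$ is not dirty. By Lemma 4(b), the five blocks are uniform at the start of period $t_{\ell+1}$. Their values are their decoded values, which equal $c$. By Lemma 4(c), the middle three hold $c$ throughout that period. This gives (8) for $\ell$.

*Step 3: the low levels cause bounded errors.* Compare a solution of (6) with a solution for $D=0$. Suppose that at some time they differ by at most $\eta$ in every cell.

Copies and medians are nonexpansive in each coordinate. In one step, the largest velocity difference therefore grows by at most $\delta$. The largest position difference grows by at most $\delta$ plus the largest velocity difference. After $n$ steps, the solutions differ by at most

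$$(n+1)\eta+n^2\delta. \tag{9}$$

Put $T=S^\lambda$ and $s=t_\lambda T\ge2T$, and view $\Pi_L$ as a $\lambda$-fold refinement. We apply (9) twice.

First, start an undisturbed solution from $Z(s-2T)$. By Lemma 5(i), its superblocks are uniform at time $s$. By (9), any two true values $Z_{i'}(s)$ in one superblock differ by at most $8\delta T^2$. For superblock $I$, one of these values is $A^sy^\lambda_I(t_\lambda)$, because decoding always selects the value of a cell.

Second, start an undisturbed solution at time $s$, with each superblock $I$ filled with $A^sy_I^\lambda(t_\lambda)$. By (8) and Lemma 5(ii), its value in cell $i$ at time $t$ is $A^tc$. Using (9) with $\eta=8\delta T^2$ and $n=t-s<T$ gives $|Z_i(t)-A^tc|\le9\delta T^3$.

Every vehicle $k$ of cell $i$ thus satisfies
$$|z_k(t)-A^tc|\le11\,\delta S^{3\lambda}.$$

*Step 4: conclusion.* Apply this to the cells of $j$ and of $k$, which share the same $c$. By (7),
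$$\mathbb P\big(|z_j(t)-z_k(t)|>22\,\delta S^{3\ell}\big)\le4\cdot2^{-2^\ell}\qquad\text{for all }\ell\ge0.$$
Given $h\ge22$, take the largest $\ell$ with $22S^{3\ell}\le h$. Then $2^\ell\ge\frac12(h/22)^{\kappa_0}$, where $\kappa_0=\log2/(3\log S)$. This proves (5) with $\kappa=\kappa_0/2$ and a suitable $C$. ∎

### D. How much does the construction require?

- **Homogeneity.** The controller needs the vehicle index. Identical vehicles can learn it in $N$ steps by passing a counter down from the leader. Treat the state at the next multiple of $S^L$ as a new initial state. Then (5) holds for $t\ge N+3(N+1)^\gamma$. So the controller class of [1] itself contains a controller that makes the chain rigid after a transient.
- **Range.** If $p\le\varepsilon_0$ and $N+1$ is a power of $Q$, the proof works with one vehicle per cell. Nearest-neighbor sensing then suffices.
- **Effort.** We have $|u_k|\le2\max_{|j-k|\le m}|z_j-z_k|$. All moments of the inputs are therefore bounded uniformly in $N$ and $t$.
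- **Hardware faults.** Apart from its index and clock, the controller (4) stores nothing. Sensor or actuator faults at the sites of $\Omega$ count as disturbances, provided that their effect is bounded.

The constants are very large, and we have made no attempt to reduce them.

## IV. Main result for independent forces

We now work under Definition 2. For i.i.d. samples $w_1,\dots,w_n$ from $\mu$, let

$$R_n=\min_{F\text{ equivariant}}\mathbb E\,F(w_1,\dots,w_n)^2.$$

The minimum is attained by Pitman's estimator
$$w_1-\mathbb E[w_1\mid w_2-w_1,\dots,w_n-w_1],$$
which has mean zero. The sequence $R_n$ is nonincreasing, and $R_1=\sigma^2$. Subtracting a constant preserves equivariance, so every square-integrable equivariant function of at most $n$ samples has variance at least $R_n$.

We say that $\mu$ has *finite Fisher information* if it has an absolutely continuous density $f$ with $\mathcal I=\int f'^2/f<\infty$. For such a law with finite variance, the theorem of Port and Stone [18] gives

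$$nR_n\to1/\mathcal I. \tag{10}$$

We also need an elementary inequality. Put $\Lambda(n)=n(n+1)(n+2)/12$. If a sequence $(a_k)_{k\in\mathbb Z}$ vanishes outside $n$ consecutive indices, then

$$\Big(\sum_ka_k\Big)^2\le\Lambda(n)\sum_k(a_k-a_{k-1})^2. \tag{11}$$

For support $\{1,\dots,n\}$, this is Cauchy–Schwarz applied to $\sum_ka_k=\sum_{k=1}^{n+1}(\frac n2+1-k)(a_k-a_{k-1})$. Equality holds for $a_k\propto k(n+1-k)$.

### A. The cost of forces of a given age

Define
$$V_r=\inf\frac1N\sum_{k=1}^N\operatorname{Var}(F_{k-1}-F_k),$$
where each $F_k$ ranges over square-integrable equivariant functions of $(w_j)_{|j-k|\le mr}$.

**Lemma 7:** *Write $n=2mr+1$.*

*(a) For every controller of range $m$ and every $t\ge N$,*
$$\frac1N\sum_k\mathbb E\,e_k(t)^2\ge\sum_{r:\ 2mr+1\le N}(r+\tfrac12)^2\,V_r.$$

*(b) If $n\le N$, then $V_r\ge R_n/n^2$.*

*(c) If $\mathcal I<\infty$, $0<\eta\le1$ and $n\le\eta N$, then $V_r\ge\big[(1+24\eta)\,\mathcal I\,\Lambda(n)\big]^{-1}$.*

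*Proof:* (a) We may assume that all $e_k(t)$ are square-integrable. Fix $r$ with $n\le N$, and put $s=t-1-r$. Let $\mathcal G$ be generated by the forces at times other than $s$.

By Lemma 1(a), $x_0(t)$ and $x_N(t)$ are conditionally independent given $\mathcal G$. Their difference is square-integrable, so each is conditionally square-integrable, and
$$\operatorname{Var}(x_0\mid\mathcal G)\le\mathbb E[(x_0-x_N)^2\mid\mathcal G].$$
With $\bar x=\mathbb E[x_0(t)\mid\mathcal G]$, all the variables $x_k(t)-\bar x$ are therefore square-integrable.

Integrating out the other times in Lemma 1(a) gives
$$\mathbb E[x_k(t)-\bar x\mid w(s)]=(r+\tfrac12)F_k(w(s)),$$
for a family $(F_k)$ admissible in $V_r$. Hence $\mathbb E[e_k(t)\mid w(s)]=(r+\frac12)(F_{k-1}-F_k)$.

Centered functions of different $w(s)$ are orthogonal, so Bessel's inequality gives
$$\mathbb E\,e_k(t)^2\ge\sum_s\operatorname{Var}\big(\mathbb E[e_k(t)\mid w(s)]\big).$$
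Averaging over $k$ proves (a).

(b) The variables $F_k$ and $F_{k+n}$ are independent, and each has variance at least $R_n$. Thus
$$2R_n\le\operatorname{Var}(F_k-F_{k+n})\le n\sum_{i=k+1}^{k+n}\operatorname{Var}(F_{i-1}-F_i).$$
Sum this over $\lfloor N/n\rfloor\ge N/(2n)$ segments with no common edge.

(c) Let $\psi=-f'/f$. Then $\mathbb E\psi=0$, $\mathbb E\psi^2=\mathcal I$ and $\mathbb E[w\psi(w)]=1$. Put $a_{kj}=\mathbb E[F_k\psi(w_j)]$, which vanishes for $|j-k|>mr$.

We claim that $\sum_ja_{kj}=1$. Write $F_k=w_k+h$, where $h$ is a square-integrable function of the differences $\zeta_j=w_j-w_k$ in the window. With sums and products over this window,
$$\mathbb E\Big[h\sum_j\psi(w_j)\Big]=-\int h(\zeta)\int\partial_\theta\prod_jf(\theta+\zeta_j)\,d\theta\,d\zeta=0,$$
because $f$ vanishes at infinity. The term $w_k$ contributes 1, which proves the claim.

Put $\mathcal E_j=\sum_{k=1}^N(a_{kj}-a_{k-1,j})^2$ and $s_j=\sum_ka_{kj}$. The $\psi(w_j)$ are centered and orthogonal, so
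$$\sum_k\operatorname{Var}(F_{k-1}-F_k)\ge\mathcal I^{-1}\sum_j\mathcal E_j.$$

If $mr<j<N-mr$, then (11) gives $s_j^2\le\Lambda(n)\mathcal E_j$. There are at most $2n$ other indices $j$. For each, the column $(a_{kj})_k$ is supported on an interval of at most $n\le N$ indices, which has an adjacent zero entry in $\{0,\dots,N\}$. So $a_{kj}^2\le n\mathcal E_j$ and $s_j^2\le n^3\mathcal E_j$.

Since $\sum_js_j=N+1$, Cauchy–Schwarz gives
$$(N+1)^2\le\big((N+1)\Lambda(n)+2n^4\big)\sum_j\mathcal E_j\le(N+1)\Lambda(n)(1+24\eta)\sum_j\mathcal E_j.$$
This proves (c). ∎

Moving averages of Pitman estimators match these bounds.

**Lemma 8:** *Let $1\le b\le N+1$ and $0\le\rho\le N$ be integers. There are centered equivariant functions $F_k$ of $(w_j)_{|j-k|\le\rho+2b-2}$ such that*
$$\mathbb E(F_{k-1}-F_k)^2\le\frac{4bR_b}{\Lambda(2\rho+1)}\qquad\text{for all }k.$$
*The factor 4 can be omitted when $\rho<k\le N-2b-\rho$.*

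*Proof:* Split the chain into consecutive batches of size $b$, except for the last, whose size lies in $[b,2b-1]$. Fold $\mathbb Z$ onto $\{0,\dots,N\}$ by reflections about $-\frac12$ and $N+\frac12$. For $j\in\mathbb Z$, let $P_j$ be Pitman's estimator from the first $b$ members of the batch containing the image of $j$.

Take weights $(a_i)_{|i|\le\rho}$ with sum 1 that give equality in (11), and put $F_k=\sum_ia_iP_{k+i}$. Folding does not increase distances, so $F_k$ has the stated window. It is centered and equivariant.

We have $F_{k-1}-F_k=\sum_jc_jP_j$, with $2\rho+2$ consecutive indices and $\sum_jc_j^2=1/\Lambda(2\rho+1)$. Estimators from different batches are independent and have variance $R_b$. At most $4b$ of these indices fold into any one batch, and at most $b$ do so when $\rho<k\le N-2b-\rho$. Cauchy–Schwarz within each batch gives the result. ∎

### B. Consequences for mean-square string stability

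**Theorem 9:** *Let $\mu$ have mean zero and variance $\sigma^2\in(0,\infty)$, and fix the range $m\ge1$.*

*(a) For every $N$,*
$$\frac1{8m^3}\sum_{n=1}^NR_n\ \le\ J_N\ \le\ 192\sum_{n=1}^NR_n.$$
*One controller achieves the upper bound for $\mathbb E\,e_k(t)^2$ at every $k$ and $t$. Hence mean-square string stability is achievable if and only if $\sum_nR_n<\infty$.*

*(b) If $\mu$ has finite Fisher information $\mathcal I$, then as $N\to\infty$,*
$$J_N=\Big(\frac{3}{2m^3\,\mathcal I}+o(1)\Big)\log N.$$

*(c) For every such $\mu$, with or without finite Fisher information, the infimum restricted to linear controllers is $\big(3\sigma^2/(2m^3)+o(1)\big)\log N$.*

*Proof:* (a) We have $r+\frac12\ge(2mr+1)/(2m)$. Lemma 7(a),(b) and the monotonicity of $R_n$ give
$$J_N\ge\frac1{4m^2}\sum_{r:\ 2mr+1\le N}R_{2mr+1}\ge\frac1{8m^3}\sum_{n=1}^NR_n.$$

For the upper bound, use Lemma 1(b) with centered functions. Independence over time gives

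$$\mathbb E\,e_k(t)^2=\sum_{r<t}(r+\tfrac12)^2\,\mathbb E(F_{k-1,r}-F_{k,r})^2. \tag{12}$$

For $mr\ge N$, take $F_{k,r}=w_0$ for all $k$. These ages contribute nothing.

For $mr<N$, use Lemma 8 with $b=\lfloor mr/4\rfloor+1$ and $\rho=mr-2b+2$. At $r=0$ this gives $F_{k,0}=w_k$, as required. Since
$$2\rho+1\ge mr+1\ge\max(b,\,r+\tfrac12),$$
age $r$ contributes at most $48R_b$ to (12). Each value $b\le N$ occurs for at most four ages, which proves (a).

(b) We have $(r+\frac12)^2/\Lambda(2mr+1)=3/(2m^3r)+O(r^{-2})$. For fixed $\eta\in(0,1]$, Lemma 7(a),(c) gives
$$\liminf_N\frac{J_N}{\log N}\ge\frac{3}{2m^3\,\mathcal I\,(1+24\eta)}.$$
Let $\eta\to0$.

For the upper bound, fix $b$ and take $N$ large. Use $F_{k,r}=w_k$ for $r<2b$, and $F_{k,r}=w_0$ for $mr\ge N$. For the remaining ages, use Lemma 8 with $\rho=mr-2b+2$.

At age $r$, the factor 4 is needed for only $O(r)$ values of $k$. With constants depending on $b,m,\mu$, averaging (12) gives
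$$J_N\le O(1)+bR_b\sum_{2b\le r<N/m}\Big(\frac3{2m^3r}+O(r^{-2})\Big)\big(1+O(r/N)\big)=\frac{3\,bR_b}{2m^3}\log N+O(1).$$
Divide by $\log N$, let $N\to\infty$, and then let $b\to\infty$ using (10).

(c) The cost of a linear controller depends on $\mu$ only through $\sigma^2$, so we may take $\mu$ Gaussian. Then $\mathcal I=\sigma^{-2}$, and Pitman's estimator is the sample mean. The controllers constructed in (b) are therefore linear, and (b) gives both bounds. ∎

**Remark 1:** Forces equal to $\pm\delta$ with probability $p/2$ each, and zero otherwise, are $p$-sparse. By Theorem 9(c), no family of linear controllers is string stable at any density $p>0$. The nonlinearity in (4) is thus necessary.

The criterion can be evaluated for concrete laws.

**Corollary 10:** *In the setting of Theorem 9:*

*(i) Mean-square string stability is not achievable if $\mathcal I<\infty$. This includes any force with an independent additive Gaussian component of positive variance.*

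*(ii) It is achievable if $\mu$ is supported in $[a,\infty)$ and $\mu([a,a+y])\ge cy^\alpha$ for all small $y>0$, where $c>0$ and $0<\alpha<2$.*

*(iii) For the density proportional to $(1-|w|)^\nu$ on $(-1,1)$, with $\nu>-1$, it is achievable if and only if $\nu<1$.*

*Proof:* (i) This follows from Theorem 9(b), since convolution does not increase Fisher information.

(ii) Use the equivariant function $\min_jw_j-a$. For a small fixed $y_0>0$,
$$R_n\le\int_0^{y_0}2y\,e^{-cny^\alpha}dy+(1-cy_0^\alpha)^{n-1}\,\mathbb E(w-a)^2=O(n^{-2/\alpha}).$$
This is summable.

(iii) For $\nu<1$, apply (ii) with $\alpha=\nu+1$. For $\nu>1$, we have $\mathcal I<\infty$.

For $\nu=1$ we use the standard two-point argument. Let $f_\theta$ be the joint density of $n$ samples shifted by $\theta$, and put $H^2=\int(\sqrt{f_\theta}-\sqrt{f_0})^2$.

For one sample, the points within $2\theta$ of $\pm1$ contribute $O(\theta^2)$. The others contribute $O(\theta^2\int_\theta^1dy/y)$. The squared Hellinger distance is subadditive over independent samples, so $H^2=O(n\theta^2\log(1/\theta))$. Thus $H^2\le1/2$ for $\theta^2=c/(n\log n)$, with $c$ small and $n$ large.

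Pitman's estimator $F$ satisfies $\theta=\int(F-\theta/2)(f_\theta-f_0)$. Cauchy–Schwarz gives $\theta^2\le H^2(4R_n+\theta^2)$. Hence $R_n\ge c/(4n\log n)$, which is not summable. ∎

So a uniformly distributed force can be rejected in a mean-square string stable way, while the sum of two independent such forces cannot.

## V. Concluding discussion

Whether randomness removes the obstruction of [1] depends on how well the vehicles can infer an absolute force from force differences.

- **Sparse disturbances.** When the undisturbed vehicles form a majority, they act as a reference. The coding analogy of [1] then becomes a theorem, and the vehicle states themselves carry the code. Its conclusion is stronger than string stability, since even the end-to-end error has bounded moments.
- **Forces with finite Fisher information.** Each doubling of the chain length adds, on average, a fixed amount to the optimal spacing variance. Nonlinear control replaces $\sigma^2$ by $1/\mathcal I$ in the constant, but it cannot remove the logarithm. This growth is still far below the order $N$ found for static linear feedback in [4].
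- **Other i.i.d. laws.** The series $\sum_nR_n$ decides the question, and the answer does not depend on the range $m$.

Three points remain open. The controllers of Theorem 9 use memory and messages that grow with $N$, and we do not know whether a Lipschitz controller of fixed dimension suffices for uniform forces. The impossibility in Corollary 10 concerns the mean square, and does not address weaker notions such as boundedness in probability. Finally, the controller (4) relies on a reliable clock and index. Removing both would presumably need an analogue of Gács' self-organizing automaton [9].
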